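# A Short Proof of the Stability of Graph Neural Networks over the Air

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph neural network (GNN) executed over wireless links exchanges faded and noisy messages, so its output deviates from the one computed with ideal links. Gao and Gündüz bounded the mean square of this deviation by expanding products of random shift operators and estimating the resulting traces. This paper gives a shorter proof. We write each filter output as the output on the mean graph plus one error term per communication round. These terms are orthogonal, so the filter bound follows from Pythagoras' theorem, and a scalar recursion carries it through the layers. The proof attains the original constants, removes two of the four remainders, and uses the filter hypothesis only at the eigenvalues of the nominal graph. The original noise constant is false in general when the Lipschitz constant of the nonlinearity is below one, and we prove a corrected constant for that case. When the filter hypothesis holds on a wide enough band, the same argument gives a bound with no remainder.

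**Index Terms:** Graph neural networks, graph filters, over-the-air computation, stability.

## I. Introduction

GNNs process networked data by alternating graph filters with pointwise nonlinearities. A filter of order $K$ needs only $K$ rounds of messages between neighbors, so a GNN can run on the network that holds the data. However, wireless links scale each message by a random fading coefficient and add noise. The stability problem is to bound the effect of these impairments on the output.

Gao and Gündüz [1] introduced graph neural networks over the air (AirGNNs) to model this situation and proved such a bound [1, Theorems 1 and 2]. Their proof expands the second moment of a filter output around the nominal graph. The perturbations in that expansion are not centered, so several families of cross terms survive. They are handled with trace inequalities, graph Fourier expansions, two auxiliary lemmas and separate remainder estimates. We know of no other proof of this result.

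The result belongs to a line of work on integral Lipschitz filters. The work in [2] treats deterministic perturbations and passes from filters to GNNs by a recursion over the layers, which [1] and the present paper both adapt. The work in [3] treats random link losses and introduces the Lipschitz gradient used below, while [4] bounds the output variance by a truncated expansion around the mean graph.

Our tools come from the study of linear systems. The authors of [5] showed that a filter on random graphs acts in expectation as the filter on the mean graph. The works in [6], [7] follow additive quantization noise through a filter, and [7] expresses its effect by the sub-filters that we call tails. Splitting a random factor into its mean and a conditionally centered fluctuation is a standard martingale device, which [8, Sections 2.3 and 5.1] applies to products of random matrices. We claim none of these ideas as new. The simplification comes from treating fading as one more centered input to the tails, and from observing that the integral Lipschitz condition bounds exactly these tails. No result of the cited papers is used in our proofs. The paper makes three contributions.

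(i) *Stability of filters (Section III-B).* We derive the filter bound of [1] from one exact orthogonal decomposition, without expanding any product of random matrices.

(ii) *Stability of AirGNNs (Section III-C).* We obtain the network bound of [1] with the same constants whenever the Lipschitz constant $C_\sigma$ of the nonlinearity is at least one. For every $C_\sigma<1$ we give a counterexample to the original statement and prove a corrected one.

(iii) *Stability without remainders (Section IV).* Under a band version of the hypothesis, we remove all remainders, as well as the graph size and degree from the fading terms.

Section II fixes the model and Section V concludes. The appendices contain the proofs, and Appendices A and B together form the complete proof of the theorem of [1].

## II. Graph Neural Networks over the Air

Let $\mathbf S=[s_{ij}]$ be the adjacency matrix of an undirected graph with $n$ nodes and at least one edge, as in the proofs of [1]. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Put
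$$\lambda_*=\|\mathbf S\|,\qquad \mathbf D=\operatorname{diag}\Big(\sum_i s_{ij}^2\Big)_{j=1}^n,\qquad d=\|\mathbf D\|.$$
Thus $d$ is the maximal degree and $d\le\lambda_*^2$. We use only that $\mathbf S$ is symmetric, $n\ge2$ and $\lambda_*\ge1$, so weighted operators with these properties are covered too.

**Communication channel.** Round $k$ has the shift operator $\mathbf S^{(k)}=[h^{(k)}_{ij}s_{ij}]$ and the noise vector $\mathbf n^{(k)}$. Every fading coefficient has mean $\mu$ and variance $\delta^2$, and the coefficients within a row are independent. This allows both reciprocal links, $h_{ij}^{(k)}=h_{ji}^{(k)}$, and independent directions. The noise has mean zero and covariance $\epsilon^2\mathbf I$, and need not be Gaussian. The shift operators and noise vectors of all rounds are mutually independent.

**Graph filter over the air (AirGF).** For parameters $\alpha_0,\dots,\alpha_K$ with $K\ge1$ and an input $\mathbf x^{(0)}=\mathbf x$, the AirGF computes
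$$\mathbf x^{(k)}=\mathbf S^{(k)}\mathbf x^{(k-1)}+\mathbf n^{(k)},\qquad \mathbf H_{\rm air}\mathbf x=\sum_{k=0}^K\alpha_k\mathbf x^{(k)}.\tag{1}$$
This map is affine, with linear part $\mathbf P=\sum_k\alpha_k\mathbf S^{(k)}\cdots\mathbf S^{(1)}$. The nominal filter is $\mathbf H=\sum_k\alpha_k\mathbf S^k$.

**AirGNN.** Layer $\ell$ has $F_\ell$ features, where $F_0=F_L=1$ and $F_\ell=F$ otherwise. Starting from $\tilde{\mathbf x}_0^1=\mathbf x$, the network computes
$$\tilde{\mathbf x}_\ell^u=\sigma\Big(\sum_{v=1}^{F_{\ell-1}}\mathbf H^{uv}_{{\rm air},\ell}\,\tilde{\mathbf x}^v_{\ell-1}\Big),\qquad u=1,\dots,F_\ell,\tag{2}$$
and returns $\boldsymbol\Phi_{\rm air}(\mathbf x)=\tilde{\mathbf x}_L^1$. The pointwise map $\sigma$ is $C_\sigma$-Lipschitz with $C_\sigma>0$ and $\sigma(0)=0$. Different layers use different rounds, while filters within a layer may share theirs. Replacing each AirGF by its nominal filter gives the features $\mathbf x_\ell^u$ and the output $\boldsymbol\Phi(\mathbf x)$.

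## III. Stability Analysis

The stability constants of [1] are
$$C_1=(n+K-1)C_L^2,\quad C_2=ndC_L^2,\quad C_3=nC_L^2,\quad C=C_\sigma^{2L}L^2F^{2L-2},$$
where $C_L$ is the filter constant defined below. Theorem 2 of [1] asserts that
$$\begin{aligned}\mathbb E\|\boldsymbol\Phi_{\rm air}(\mathbf x)-\boldsymbol\Phi(\mathbf x)\|^2\le{}& C\big(C_1(1-\mu)^2+C_2\delta^2\big)\|\mathbf x\|^2+CC_3\epsilon^2\\&+\mathcal O(|1-\mu|^3)+\mathcal O(\delta^2|1-\mu|)+\mathcal O(|1-\mu|\epsilon^2)+\mathcal O(\delta^2\epsilon^2),\end{aligned}\tag{3}$$
and Theorem 1 of [1] is the case of a single filter, with $C=1$. We measure the fading by
$$\theta=|1-\mu|+\delta^2.$$
The notation $\mathcal O(\cdot)$ refers to $\theta\to0$. As in [1], its constants may depend on the graph and the network parameters. Ours do not depend on $\mathbf x$ or $\epsilon$.

### A. Frequency Response and Filter Tails

The frequency response over the air is $f(\boldsymbol\lambda)=\sum_{k=0}^K\alpha_k\lambda^{(1)}\cdots\lambda^{(k)}$. Its Lipschitz gradient $\nabla_Lf(\boldsymbol\lambda_1,\boldsymbol\lambda_2)$ has as $r$th entry the derivative $\partial f/\partial\lambda^{(r)}$, evaluated at the point whose first $r$ coordinates come from $\boldsymbol\lambda_1$ and whose others come from $\boldsymbol\lambda_2$.

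**Definition 1** (Integral Lipschitz AirGF [1], [3]). An AirGF is integral Lipschitz on $\Lambda\subseteq\mathbb R$ with constant $C_L>0$ if, for all $\boldsymbol\lambda_1,\boldsymbol\lambda_2\in\Lambda^K$,
$$|f(\boldsymbol\lambda_1)|\le1,\qquad\|\nabla_Lf(\boldsymbol\lambda_1,\boldsymbol\lambda_2)\|\le C_L,\qquad\|\nabla_Lf(\boldsymbol\lambda_1,\boldsymbol\lambda_2)\odot\boldsymbol\lambda_2\|\le C_L,$$
where $\odot$ is the entrywise product.

No set $\Lambda$ is specified in [1], and $\Lambda=\mathbb R$ would admit only constant filters. In this section we take $\Lambda$ to be the spectrum of $\mathbf S$. Any larger set gives a stronger hypothesis, so the results apply to it as well.

Define the *tails* of the filter by
$$q_r(\lambda)=\sum_{k=r}^K\alpha_k\lambda^{k-r},\qquad r=0,\dots,K,$$
so that $\mathbf H=q_0(\mathbf S)$. At the constant vectors $\boldsymbol\lambda_1=\nu\mathbf 1$ and $\boldsymbol\lambda_2=\lambda\mathbf 1$, the $r$th entry of the Lipschitz gradient is $\nu^{r-1}q_r(\lambda)$. Take first an eigenvalue $\nu$ of modulus $\lambda_*$, and then $\nu=\lambda$. For every eigenvalue $\lambda$ of $\mathbf S$, Definition 1 gives
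$$|q_0(\lambda)|\le1,\qquad\sum_{r=1}^K\lambda_*^{2r-2}q_r(\lambda)^2\le C_L^2,\qquad\sum_{r=1}^K\lambda^{2r}q_r(\lambda)^2\le C_L^2.\tag{4}$$
Theorems 1 and 2 use nothing else about the filters.

### B. Stability of AirGFs

We first bound the deviation of a single filter.

**Theorem 1.** *Let the AirGF be integral Lipschitz on the spectrum of $\mathbf S$ with constant $C_L$. There are constants $c_1<C_1$ and $c_2<C_2$, depending only on the graph, the filter and $C_L$, such that for every signal $\mathbf x$,*
$$\mathbb E\|\mathbf H_{\rm air}\mathbf x-\mathbf H\mathbf x\|^2\le\big(1+\mathcal O(\theta)\big)\Big[\big(c_1(1-\mu)^2+c_2\delta^2\big)\|\mathbf x\|^2+C_3\epsilon^2\Big].\tag{5}$$

*Proof.* See Appendix A. ∎

The inequalities $c_1<C_1$ and $c_2<C_2$ are strict, so for small $\theta$ they absorb the factor $1+\mathcal O(\theta)$ on the signal terms. The only remainder left is
$$\mathcal O(\theta)\epsilon^2=\mathcal O(|1-\mu|\epsilon^2)+\mathcal O(\delta^2\epsilon^2).$$
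Hence Theorem 1 contains [1, Theorem 1]. The term in $(1-\mu)^2$ is the squared bias of the filter, and the other two terms bound its variance.

### C. Stability of AirGNNs

Let $p_0=1$ and $p_\ell=C_\sigma^\ell F^{\ell-1}$ for $\ell\ge1$. The number $p_\ell$ bounds the gain of the first $\ell$ nominal layers. Set
$$\omega=\frac1L\sum_{\ell=0}^{L-1}p_\ell^{-2},$$
and note that $\omega\le1$ whenever $C_\sigma\ge1$.

**Theorem 2.** *Let every filter of the AirGNN (2) be integral Lipschitz on the spectrum of $\mathbf S$ with constant $C_L$. For all sufficiently small $\theta$, all $\epsilon$ and every signal $\mathbf x$,*
$$\mathbb E\|\boldsymbol\Phi_{\rm air}(\mathbf x)-\boldsymbol\Phi(\mathbf x)\|^2\le C\big(C_1(1-\mu)^2+C_2\delta^2\big)\|\mathbf x\|^2+\big(1+\mathcal O(\theta)\big)\,\omega\,CC_3\epsilon^2.\tag{6}$$
*In particular, if $C_\sigma\ge1$, then (3) holds, even without its first two remainders.*

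*Proof.* See Appendix B. ∎

Theorem 2 gives (3) for all the nonlinearities listed in [1], namely ReLU, absolute value and hyperbolic tangent, which have $C_\sigma=1$. Substituting $\mu=\rho$ and $\delta^2=\rho(1-\rho)$ also gives the bound for truncated channel inversion with link survival probability $\rho$ [1, Corollary 1].

The condition $C_\sigma\ge1$ is not stated in [1], but (3) is false without it. Fix any $C_\sigma<1$. Take a single edge, $F=1$, $\sigma(t)=C_\sigma t$, $\mu=1$ and $\delta=0$, and let every filter be $q_0(\lambda)=\lambda$, so that $C_L=1$. The noise of the last layer alone contributes $2C_\sigma^2\epsilon^2$ to the mean square error. All remainders in (3) vanish and its right side equals $2L^2C_\sigma^{2L}\epsilon^2$, which is smaller for large $L$. The factor $\omega$ corrects this by recording that noise entering at a late layer is not damped by the earlier ones.

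## IV. Stability without Remainders

A hypothesis on the nominal spectrum alone cannot give (3) for strong fading. For a single reciprocal edge with $q_0(\lambda)=\lambda^2$, $\mu=1$ and $\epsilon=0$, the mean square error is $(2\delta^2+\delta^4)\|\mathbf x\|^2$, which exceeds $C_2\delta^2\|\mathbf x\|^2$ for large $\delta$. The restriction to small $\theta$ disappears if the hypothesis also covers the frequencies that fading produces. These are measured by the root-mean-square gain $R$ of one round, defined by
$$R^2=\big\|\mathbb E[\mathbf S^{(k)\top}\mathbf S^{(k)}]\big\|=\|\mu^2\mathbf S^2+\delta^2\mathbf D\|.\tag{7}$$

**Theorem 3.** *Let every filter be integral Lipschitz on $[-B,B]$ with constant $C_L$, where $B\ge\max(\lambda_*,R)$. Then, for every signal $\mathbf x$,*
$$\mathbb E\|\boldsymbol\Phi_{\rm air}(\mathbf x)-\boldsymbol\Phi(\mathbf x)\|^2\le CC_L^2\Big[\big(K(1-\mu)^2+\delta^2\big)\|\mathbf x\|^2+\omega n\epsilon^2\Big].\tag{8}$$

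*Proof.* See Appendix C. ∎

Compared with (3), Theorem 3 replaces $n+K-1$ by $K$ and $nd$ by $1$. The condition $B\ge R$ holds whenever $\|\mathbf S^{(k)}\|\le B$ almost surely. Since it involves only second moments, it also admits unbounded laws such as Rayleigh fading.

## V. Conclusion

This paper reproved the stability theorem for AirGNNs by centering each communication round at the mean graph. The fading and noise of a round then reach the output through one tail of the filter, and different rounds contribute orthogonally. The argument recovers the constants of [1] for $C_\sigma\ge1$, corrects the noise constant for $C_\sigma<1$, and yields a remainder-free bound under a band hypothesis. The convergence and variance results of [1] for trained networks are separate statements and were not considered here.

## Appendix A. Proof of Theorem 1

If $\alpha_1=\dots=\alpha_K=0$, the error vanishes. We therefore assume that $q_0$ has degree $j\ge1$.

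**Decomposition.** Put
$$\mathbf Q_r=q_r(\mu\mathbf S),\qquad\mathbf W_r=\mathbf S^{(r)}-\mu\mathbf S,\qquad\boldsymbol\xi_r=\mathbf W_r\mathbf x^{(r-1)}+\mathbf n^{(r)}.$$
Then (1) reads $\mathbf x^{(r)}=\mu\mathbf S\mathbf x^{(r-1)}+\boldsymbol\xi_r$, so $\mathbf x^{(k)}=(\mu\mathbf S)^k\mathbf x+\sum_{r=1}^k(\mu\mathbf S)^{k-r}\boldsymbol\xi_r$. Summing against $\alpha_k$ gives
$$\mathbf H_{\rm air}\mathbf x=\mathbf Q_0\mathbf x+\sum_{r=1}^K\mathbf Q_r\boldsymbol\xi_r.\tag{9}$$
Conditionally on the earlier rounds, $\boldsymbol\xi_r$ has mean zero. The terms $\mathbf Q_r\boldsymbol\xi_r$ are thus centered and orthogonal in mean square, and
$$\mathbb E\|\mathbf H_{\rm air}\mathbf x-\mathbf H\mathbf x\|^2=\|(\mathbf Q_0-\mathbf H)\mathbf x\|^2+V,\qquad V=\sum_{r=1}^K\mathbb E\|\mathbf Q_r\boldsymbol\xi_r\|^2.\tag{10}$$

**Bias.** Since $1-\mu^k=(1-\mu)\sum_{r=1}^k\mu^{r-1}$, we have
$$q_0(\lambda)-q_0(\mu\lambda)=(1-\mu)\sum_{r=1}^K\mu^{r-1}\lambda^rq_r(\lambda).\tag{11}$$
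Apply Cauchy–Schwarz and the last inequality of (4) at each eigenvalue. With $c_1=KC_L^2<C_1$, this yields
$$\|\mathbf Q_0-\mathbf H\|^2\le(1-\mu)^2C_L^2\sum_{r=1}^K\mu^{2r-2}=\big(1+\mathcal O(\theta)\big)c_1(1-\mu)^2.\tag{12}$$

**Variance.** The entries in a row of $\mathbf W_r$ are independent and centered. For a fixed vector $\mathbf z$, it follows that $\mathbb E\|\mathbf W_r\mathbf z\|^2=\delta^2\mathbf z^\top\mathbf D\mathbf z\le d\delta^2\|\mathbf z\|^2$. Write $m_r=\mathbb E\|\mathbf x^{(r)}\|^2$ and $R^2=\|\mu^2\mathbf S^2+\delta^2\mathbf D\|$. Conditioning on $\mathbf x^{(r-1)}$ gives
$$V\le\sum_{r=1}^K\Big(d\delta^2\|\mathbf Q_r\|^2m_{r-1}+\epsilon^2\|\mathbf Q_r\|_F^2\Big),\qquad m_r\le R^2m_{r-1}+n\epsilon^2.\tag{13}$$
In particular, $m_{r-1}\le R^{2r-2}\|\mathbf x\|^2+\mathcal O(\epsilon^2)$. Since $R^2=\lambda_*^2+\mathcal O(\theta)$ and $\mathbf Q_r=q_r(\mathbf S)+\mathcal O(\theta)$, we obtain
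$$V\le\big(c_2+\mathcal O(\theta)\big)\delta^2\|\mathbf x\|^2+\Big(\sum_{r=1}^K\|q_r(\mathbf S)\|_F^2+\mathcal O(\theta)\Big)\epsilon^2,\tag{14}$$
where $c_2=d\sum_{r=1}^K\lambda_*^{2r-2}\|q_r(\mathbf S)\|^2$.

Summing the middle inequality of (4) over the $n$ eigenvalues gives
$$\sum_{r=1}^K\lambda_*^{2r-2}\|q_r(\mathbf S)\|_F^2\le nC_L^2.$$
As $\lambda_*\ge1$, the sum in (14) is at most $C_3$. Moreover $0<c_2<C_2$, because $\|\cdot\|\le\|\cdot\|_F$, with strict inequality for $q_j(\mathbf S)=\alpha_j\mathbf I\neq\mathbf 0$. Substituting (12) and (14) into (10) proves (5). ∎

## Appendix B. Proof of Theorem 2

Write $\|\mathbf y\|_{L^2}=(\mathbb E\|\mathbf y\|^2)^{1/2}$. Take $c_1<C_1$ and $c_2<C_2$ to be the largest of their values over the finitely many filters, and abbreviate the resulting common bound (5) as $a\|\mathbf x\|^2+b$.

**One filter.** For a fixed $\mathbf z$, (9) and (14) with $\epsilon=0$ give $\mathbb E\|\mathbf P\mathbf z\|^2\le\|\mathbf Q_0\mathbf z\|^2+\mathcal O(\theta)\|\mathbf z\|^2$. Also $\|\mathbf Q_0\|\le1+\mathcal O(\theta)$ by (4). Hence there is a number $\gamma\ge1$ with $\gamma=1+\mathcal O(\theta)$ such that $\|\mathbf P\mathbf z\|_{L^2}\le\gamma\|\mathbf z\|$ for every filter.

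Let $\tilde{\mathbf z}$ be the impaired input of a filter and $\mathbf z$ its nominal input. Because the filter is affine,
$$\mathbf H_{\rm air}\tilde{\mathbf z}-\mathbf H\mathbf z=\mathbf P(\tilde{\mathbf z}-\mathbf z)+(\mathbf H_{\rm air}\mathbf z-\mathbf H\mathbf z).$$
The vector $\tilde{\mathbf z}$ depends only on earlier layers, so it is independent of $\mathbf P$. The triangle inequality now gives
$$\|\mathbf H_{\rm air}\tilde{\mathbf z}-\mathbf H\mathbf z\|_{L^2}\le\gamma\|\tilde{\mathbf z}-\mathbf z\|_{L^2}+(a\|\mathbf z\|^2+b)^{1/2}.\tag{15}$$

**Recursion.** We have $p_\ell=C_\sigma F_{\ell-1}p_{\ell-1}$. Since $\|\mathbf H\|\le1$ and $\sigma(0)=0$, induction gives $\|\mathbf x_\ell^u\|\le p_\ell\|\mathbf x\|$. Let $e_\ell=\max_u\|\tilde{\mathbf x}_\ell^u-\mathbf x_\ell^u\|_{L^2}$. Apply (15) to each of the $F_{\ell-1}$ summands in (2), use the Lipschitz property of $\sigma$, and divide by $p_\ell$:
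$$\frac{e_\ell}{p_\ell}\le\gamma\,\frac{e_{\ell-1}}{p_{\ell-1}}+\big(a\|\mathbf x\|^2+b\,p_{\ell-1}^{-2}\big)^{1/2},\qquad e_0=0.$$
Iterating and applying Cauchy–Schwarz to the $L$ terms, with $L^2p_L^2=C$, we get
$$e_L^2\le\gamma^{2L-2}\,C\big(a\|\mathbf x\|^2+\omega b\big).\tag{16}$$
Finally, $\gamma^{2L-2}=1+\mathcal O(\theta)$. As $c_1<C_1$ and $c_2<C_2$, we have $\gamma^{2L-2}a\le C_1(1-\mu)^2+C_2\delta^2$ for small $\theta$, while $\gamma^{2L-2}b=(1+\mathcal O(\theta))C_3\epsilon^2$. This proves (6). ∎

## Appendix C. Proof of Theorem 3

Fix a filter and let $t_r=\sum_{k=r}^K|\alpha_k|B^{k-r}$. Choose the signs of $\boldsymbol\lambda\in\{-B,B\}^K$ one at a time so that all nonzero terms of $f(\boldsymbol\lambda)$ have the same sign. Definition 1 at $\boldsymbol\lambda_1=\boldsymbol\lambda_2=\boldsymbol\lambda$ then gives
$$t_0\le1,\qquad\sum_{r=1}^KB^{2r}t_r^2\le C_L^2.\tag{17}$$

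**Gain and noise.** By (7), each $\mathbf S^{(k)}$ multiplies the $L^2$ norm of a vector independent of it by at most $R\le B$. Hence $\|\mathbf P\mathbf z\|_{L^2}\le t_0\|\mathbf z\|$, and we may take $\gamma=1$.

Next, $\mathbf H_{\rm air}\mathbf x-\mathbf P\mathbf x$ is the sum over $r=1,\dots,K$ of the vectors $\sum_{k\ge r}\alpha_k\mathbf S^{(k)}\cdots\mathbf S^{(r+1)}\mathbf n^{(r)}$. Given the fading, these vectors are independent and centered, so they are orthogonal to one another and to $\mathbf P\mathbf x-\mathbf H\mathbf x$. Their second moments sum to at most $n\epsilon^2\sum_{r\ge1}t_r^2\le nC_L^2\epsilon^2$, by (17) and $B\ge1$.

**Signal.** Since $|\mu|\lambda_*\le R\le B$, the $r$th summand in (11) has modulus at most $B^rt_r$ at every eigenvalue. Cauchy–Schwarz and (17) give
$$\|\mathbf Q_0-\mathbf H\|^2\le KC_L^2(1-\mu)^2.$$
Likewise $\|\mathbf Q_r\|\le t_r$. Using $d\le B^2$, (13) with $\epsilon=0$ gives
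$$V\le d\delta^2\|\mathbf x\|^2\sum_{r=1}^KB^{2r-2}t_r^2\le C_L^2\delta^2\|\mathbf x\|^2.$$

Thus (15) holds with $\gamma=1$, $a=C_L^2(K(1-\mu)^2+\delta^2)$ and $b=nC_L^2\epsilon^2$. With these values, (16) is (8). ∎
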